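# Target-point path following with an inexact camera: how large the control bound must be

Claude

*Autonomous unpublished manuscript*

## Abstract

A car must bring a target point, fixed ahead of it, onto a path that it knows only through a camera. The camera reports the lateral offset of the point with relative error at most $\delta$. The control is the derivative of order $n-2$ of the curvature of the point's track, and the same derivative of the path's curvature is bounded by $L$. We estimate the infimum $\lambda_n(\delta)$ of the ratios of the control bound to $L$ for which some causal controller achieves local asymptotic path following.

For each $n\ge2$, the margin $\lambda_n(\delta)-1$ has exact order $\delta^{1/(n-1)}$. Uniformly in $n$ and $\delta$, and up to a term $O(\ln n)$, $\ln\lambda_n(\delta)$ has order $n\delta^{1/(2n)}$. The leading constant is $4/\pi$ as $\delta^{1/(2n)}\to0$. Thus every fixed relative error forces a bound that is exponential in $n$. The same laws hold for a perturbed chain of integrators.

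We also treat limits on the steering angle and steering rate alone. For paths whose curvature has a known Lipschitz bound, a one-bit camera and exact odometry then give global convergence to every path that can be followed strictly within the limits.

## I. Introduction

Path following for wheeled vehicles is usually posed with the path known and the vehicle localized [3]. In vision-based guidance, the natural output is a target point at a fixed distance ahead of the vehicle. Consolini, Piazzi and Tosques [4] controlled this point by dynamic inversion. Saturated controllers were later given for a unicycle in [2], and for a car by Laghrouche, Harmouche and Chitour [1].

In [1] the control is the derivative of the curvature of the target point's track. Its bound may exceed the corresponding bound for the path by an arbitrarily small margin. However, the controller needs the exact tracking error and the curvature data of the path. The authors of [1] note that such information is hard to obtain, and suggest using a camera and differentiators. We ask what this substitution costs.

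When the path is unknown, the lateral error behaves like a chain of $n$ integrators with a bounded perturbation. The car of [1] has $n=3$. With exact measurements, this is the setting of higher-order sliding modes: exact differentiators recover the state [5], and any control bound above the perturbation bound is enough [6]. Sampled relay-type output feedbacks are known for order two [7]. Recent optimality results concern differentiation under additive noise [8] and the accuracy of sampled control [9]. Relative measurement errors, which arise from an uncertain image scale, have been studied through logarithmic quantizers [10], [11], but without an amplitude bound on the control. To our knowledge, the control bound that they force has not been determined.

Our main result, Theorem 3.1, gives matching upper and lower estimates of this bound, as the order grows and as the error shrinks. The lower estimates apply to all causal controllers, including nonlinear and time-varying ones with unlimited memory. For the car of [1], the margin cannot be arbitrarily small: it has order $\sqrt\delta$. For high orders, any fixed $\delta>0$ makes the required bound exponential in $n$, just as it is for a camera that reports a single bit. Theorem 3.2 shows that, for the paths considered in [1], this price need not be paid by the physical steering system.

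The controllers build on known ideas: low-gain feedback with a fast observer [12], [13], sliding modes, and sampling by sine-wave crossings [14]. The lower estimates use indistinguishable perturbations, as in [9]. The difficulty is that a relative error hides nothing where the offset vanishes, and the controller may create such zeros on purpose. We show that there are few of them just after a peak of the offset. We then build a hidden perturbation that respects these zeros and doubles the peak.

Section II describes the model. Section III states the results and treats the chain of integrators, and Section IV returns to the vehicle. Section V concludes, and Section VI proves the technical lemmas.

## II. Vehicle model, reference path and camera

We identify the plane with $\mathbb C$. The vehicle of [1] is
$$\dot{\mathbf r}=V_xe^{i\psi},\qquad \dot\psi=V_x\kappa,\qquad \dot\kappa=V_x\rho_0,$$
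where the speed $V_x$ is measured and lies between two positive constants. The target point is $P=\mathbf r+de^{i\psi}$, with $d>0$. Put $\alpha=\arctan(d\kappa)$ and $\theta=\psi+\alpha$. Let a prime denote differentiation with respect to the arclength $s$ of $P$, so that $\dot s=V_x/\cos\alpha$. Then
$$P'=e^{i\theta},\qquad \theta'=\omega,\qquad \alpha'=\omega-\frac{\sin\alpha}{d},\qquad \rho_0=\frac{\alpha'}{d\cos^3\alpha}.\tag{1}$$
Here $\omega$ is the curvature of the track of $P$. A solution blows up if $|\alpha|$ reaches $\pi/2$.

A *path* $\Gamma$ is a closed or doubly infinite embedded curve that bounds a region lying on its left. We assume that it has positive reach: all points within some fixed distance of $\Gamma$ have a unique nearest point on it. Its arclength, tangent angle and curvature are $\sigma$, $\psi_r$ and $\kappa_r$.

Let $y$ be the signed distance from $P$ to $\Gamma$, positive on the left. Near $\Gamma$, let $\sigma$ label the nearest point and put $\xi=\theta-\psi_r(\sigma)$ modulo $2\pi$. Then
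$$y'=\sin\xi,\qquad \xi'=\omega-\kappa_r\sigma',\qquad \sigma'=\frac{\cos\xi}{1-\kappa_ry}.\tag{2}$$

A *camera of accuracy* $\delta\in(0,1)$ returns an arbitrary measurable reading $\hat y$ with
$$|\hat y-y|\le\delta|y|.\tag{3}$$
By convention, $\delta=1$ denotes the *one-bit camera*, which returns $+1$ if $y>0$ and $-1$ otherwise. Every reading that satisfies (3) determines this bit.

In the problem of order $n\ge2$, the control is $u=\omega^{(n-2)}$ and the error is $X=(y,y',\dots,y^{(n-1)})$. For $L>0$ and $b\ge2$, let $\mathcal P_n(L,b)$ be the set of paths of reach at least $1/b$ such that
$$\|\kappa_r^{(n-2)}\|_\infty\le L,\qquad \|\kappa_r^{(k)}\|_\infty\le b\quad(k<n-2),\qquad d\|\kappa_r\|_\infty\le1-1/b.$$
The last condition is Hypothesis (H1) of [1].

A *controller* is a causal map from readings to controls. It may know the initial state of the vehicle, and hence its own motion, but it does not know the path. A *run* is a solution of the closed loop with admissible readings.

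**Definition 2.1.** The ratio $\lambda$ is *sufficient* if, for all $d,L,b$, there are a controller with $|u|\le\lambda L$ and a number $\iota>0$ with the following properties. Consider any path in $\mathcal P_n(L,b)$, and runs that start with $|X|+|\xi|\le\iota$ and $|\sin\alpha|\le1-1/b$.

1. Every such run can be continued for all $s$ when the future readings are a Lipschitz function of $P$ satisfying (3), or are the bit if $\delta=1$.
2. Along every such run defined for all $s$, $X\to0$ and $\xi\to0$.

We write $\lambda_n(\delta)$ for the infimum of the sufficient ratios.

We also consider the physical limits $|\kappa|\le\bar\kappa$ and $|\rho_0|\le\bar\rho$. By (1), when $P$ moves exactly along $\Gamma$, the angle $\alpha$ solves
$$\frac{d\alpha_r}{d\sigma}=\kappa_r-\frac{\sin\alpha_r}{d}.\tag{4}$$
We call $\Gamma$ *strictly followable* if (4) has a solution on some half-line $[\sigma_0,\infty)$ with
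$$\sup|\alpha_r|<\arctan(d\bar\kappa),\qquad \sup\frac{|\kappa_r-d^{-1}\sin\alpha_r|}{d\cos^3\alpha_r}<\bar\rho.$$
This means that a fully informed driver could keep $P$ on $\Gamma$ with some steering to spare.

## III. Control design and lower bounds

**Theorem 3.1.** *Let $n\ge2$, $0<\delta\le1$ and $\gamma=\delta^{1/(2n)}$.*

*(i) There are $c_n,C_n>0$, depending only on $n$, such that*
$$c_n\,\delta^{1/(n-1)}\le\lambda_n(\delta)-1\le C_n\,\delta^{1/(n-1)}.$$

*(ii) There are absolute constants $c,C>0$ such that*
$$c\,n\gamma-C\ln n\le\ln\lambda_n(\delta)\le19\,n\gamma+\ln(20n).$$

*(iii) For every $\eta>0$ there are $\gamma_0,C_\eta>0$, depending only on $\eta$, such that for $\gamma\le\gamma_0$,*
$$\Big|\ln\lambda_n(\delta)-\frac4\pi\,n\gamma\Big|\le\eta\,n\gamma+C_\eta\ln n.$$

By (ii), $\lambda_n(\delta)=e^{\Theta(n)}$ for every fixed $\delta\in(0,1]$. Also by (ii), $\lambda_n(\delta_n)$ grows at most polynomially if and only if $\delta_n\le(C'\ln n/n)^{2n}$ for some constant $C'$.

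**Theorem 3.2.** *Fix $d,L,\bar\kappa,\bar\rho>0$. There is one steering law, using only the one-bit camera and exact knowledge of $\kappa$ and of the distance travelled, with the following property. For every strictly followable path with $\|\kappa_r'\|_\infty\le L$ and every initial state with $|\kappa|\le\bar\kappa$, the limits $|\kappa|\le\bar\kappa$ and $|\rho_0|\le\bar\rho$ hold at all times, and $|y|+|\xi|=O(e^{-s})$ as $s\to\infty$.*

Both theorems are proved in Section IV. In the rest of this section we study the chain
$$y^{(n)}=u+w,\qquad |w|\le1,\tag{5}$$
in a time variable $t\ge0$, with the same camera. We write $D=d/dt$. Controllers for (5) are assumed to be such that every run can be continued with any constant $w$ and exact readings.

A controller *holds* the chain with bound $\lambda$ if all runs with small enough $X(0)$ satisfy $|u|\le\lambda$ and share a common bound on $|X|$. The proofs below show that Theorem 3.1 is also true for the infimum of these bounds.

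We use the Butterworth polynomials
$$B_N(z)=\prod_{j=1}^N(z+e^{i\phi_j}),\qquad \phi_j=\frac{\pi(2j-N-1)}{2N}.$$
They are Hurwitz and palindromic, have positive coefficients, and satisfy $B_N(z)B_N(-z)=1+(-z^2)^N$. The sum $\sum\cos\phi_j=1/\sin(\pi/2N)$ lies between $2N/\pi$ and $2N/\pi+1$. Hence, for $x\ge0$,
$$\frac{2N}{\pi}\frac{x}{1+x}\le\ln B_N(x)\le\min\Big\{N\ln(1+x),\ \frac{2N}{\pi}x+x+\frac N2x^2\Big\}.\tag{6}$$

### A. A linear controller

**Proposition 3.3.** *Let $0<\epsilon\le1$ and $\beta=B_n(\epsilon)^2$. If $16n\beta\delta\le\epsilon^{2n}$, the chain can be held with bound $20n\beta$.*

*Proof.* Write
$$\chi(z)=\epsilon^nB_n(z/\epsilon)B_n(\epsilon z)=z^nA(z)+E(z),\qquad\deg E<n,$$
and use the controller $A(D)u=-E(D)\hat y$, started from rest. The closed loop has the Hurwitz characteristic polynomial $\chi$. With $v=\hat y-y$ and $X(0)=0$,
$$y=\frac A\chi w-\frac E\chi v,\qquad u=-\frac E\chi w-\frac{z^nE}{\chi}v.$$

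The coefficients of $\chi$ are positive and sum to $\beta$. Thus $|A|\le\beta$ for $|z|\le1$, and $|E|\le\beta|z|^n$ for $|z|\ge1$. On the imaginary axis,
$$|\chi|\ge\max(\epsilon,|z|)^n\max(1,\epsilon|z|)^n.$$
Together with $z^nA/\chi+E/\chi=1$, this gives on that axis
$$|E/\chi|\le2\beta,\qquad |A/\chi|\le2\beta\epsilon^{-n},\qquad |z^nE/\chi|\le2\beta\epsilon^{-n}.$$

For a stable, strictly proper transfer function of degree $k$, the $L^1$ norm of the impulse response is at most $2k$ times the $H^\infty$ norm [15, Ch. 4]. So, with supremum norms on any interval $[0,t]$,
$$\|y\|\le8n\beta\big(\epsilon^{-n}+\delta\|y\|\big),\qquad \|u\|\le8n\beta\big(1+\epsilon^{-n}\delta\|y\|\big).$$
The hypothesis yields $\|y\|\le16n\beta\epsilon^{-n}$ and $\|u\|\le16n\beta$. A small initial state adds arbitrarily small terms to these estimates. Finally, $X$ is bounded because the closed loop is stable and its inputs $w,v$ are bounded. ∎

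### B. A relay controller with small margin

**Proposition 3.4.** *There is $C_n>1$ such that the chain can be held with bound $1+\mu$ whenever $C_n\delta^{1/(n-1)}\le\mu\le1$.*

*Proof.* Let $Y$ solve $Y^{(n)}=u$ from rest, and put $f=Y-y$. The controller knows $Y$, and $|f^{(n)}|\le1$. Let $S=(D+\epsilon)^{n-1}y$, where $0<\epsilon\le1$.

At each integer $j\ge n-1$, interpolate the last $n$ integer samples of $Y-\hat y$ by a polynomial of degree less than $n$. As long as $\delta|y|\le1$, this estimates $f(j),\dots,f^{(n-1)}(j)$ with errors bounded in terms of $n$. It therefore gives an estimate $\hat S_j$ with $|\hat S_j-S(j)|\le C'$, where $C'$ depends only on $n$. Apply $u=0$ until time $n-1$, and then $u=-(1+\mu)\operatorname{sign}\hat S_j$ on $[j,j+1)$.

If $X(0)$ is small, extend $y$ backwards so that it starts from rest at $t=-1$, with $|S|\le1$ on $[-1,0]$. The filters $D/(D+\epsilon)$ and $1/(D+\epsilon)$ have $L^\infty$ gains $2$ and $1/\epsilon$. Hence, for $k<n$ and $t\ge0$,
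$$|y^{(k)}|\le2^k\epsilon^{k+1-n}\|S\|,\qquad |S'-u-w|\le3^n\epsilon\|S\|,$$
where $\|S\|$ is the supremum over the past.

Put $\bar S=C'+4n+1$ and $\epsilon=\mu/(3^n\bar S)$. Choose $C_n$ so large that the hypothesis implies $\delta\bar S\epsilon^{1-n}\le1$. While $|S|\le\bar S$, we then have $\delta|y|\le1$, $|S'-u|\le1+\mu$ and $|S'|\le4$. There are three cases.

- Up to time $n-1$, $|S|\le4n$.
- If $j\ge n-1$ and $|S(j)|\le C'$, then $|S|\le C'+4$ on $[j,j+1]$.
- If $j\ge n-1$ and $|S(j)|>C'$, then $\hat S_j$ has the correct sign, so $|S|\le\max(|S(j)|,4)$ on $[j,j+1]$.

By induction, $|S|\le\bar S-1$ for all time, and $X$ is bounded. ∎

### C. A one-bit controller

**Proposition 3.5.** *With the one-bit camera, the chain can be held with bound $5\cdot42^n$.*

*Proof.* Define $Y$ and $f$ as above. If $X(0)$ is small, $f$ extends to $[-1,0]$ with $|f^{(n)}|\le1$ and zero initial data at $-1$.

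Let $S_j$ be the cardinal B-spline of degree $n$ supported on $[j,j+n+1]$. Then $\sum_{j\in\mathbb Z}S_j=1$ and $\sum_j|S_j^{(k)}|\le2^k$ for $k\le n$. Put $E_n=(3n+1)^n/n!$. The controller applies $u=Y^{(n)}$, where
$$Y(t)=\sum_{j\ge0}S_j(t)\big(\ell_j(t)+2E_n\cos\pi t\big).$$
Here $\ell_j=0$ for $j<2n$. For $j\ge2n$, $\ell_j$ is the polynomial of degree less than $n$ that interpolates $Y$ at $t_{j-n},\dots,t_{j-1}$. The node $t_i$ is the infimum of the times after $i$ at which the bit differs from its value at $i$.

We show by induction that $t_i\in(i,i+1)$ for $i\ge n$. This makes the law causal, and gives $y(t_i)=0$, so that $\ell_j$ interpolates $f$. For $t\ge0$ in the support of $S_j$,
$$|(\ell_j-f)^{(k)}(t)|\le\frac{(3n+1)^{n-k}}{(n-k)!}\le E_n\qquad(0\le k\le n).\tag{7}$$
For $j\ge2n$ this follows from Rolle's theorem and the interpolation remainder. For $j<2n$ it follows from Taylor's formula at $-1$. Now
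$$y=\sum_{j\in\mathbb Z}S_j(\ell_j-f)+2E_n\cos(\pi t)\sum_{j\ge0}S_j.\tag{8}$$
The last sum equals $1$ for $t\ge n$. Hence $(-1)^iy(i)\ge E_n$ at integers $i\ge n$. Since $y$ on $[0,i+1]$ involves only the nodes before $t_i$, the induction closes.

By (7), (8) and Leibniz' rule, $|y^{(k)}|\le3E_n(\pi+2)^k$ for $k\le n$. Finally, $E_n\le e^{1/3}(3e)^n$ and $3e(\pi+2)<42$, so $|u|\le1+|y^{(n)}|\le5\cdot42^n$. ∎

### D. Doubling the error

We now fix a bound $\lambda$ and put $\Lambda=\lambda+1$. We say that $\lambda$ has the *doubling property* if there is $J\ge1$ such that the following holds for every controller with $|u|\le\lambda$. If $r>0$, $t_*\ge nr/3$, and a run on $[0,t_*]$ satisfies
$$|y(t_*)|=\Lambda r^n,\qquad |y|\le2\Lambda r^n\ \text{ on }[t_*-nr/3,\,t_*],\tag{9}$$
then it has a continuation in which $|y|$ reaches $2\Lambda r^n$ during $(t_*,t_*+Jr]$.

We need two lemmas, both proved in Section VI. The first bounds $|y|$ from below after a peak by a polynomial of low degree.

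**Lemma 3.6.** *Let $|y|\le2$ and $|y^{(n)}|\le1$ on $[-n/3,n/3]$, with $|y(0)|=1$. Let $T>0$, and suppose that $m=\lceil20T\rceil+20\le n/2$. Then there are $a_1,\dots,a_{m-1}\in[0,T]$ such that*
$$|y(t)|\ge\frac1{2m}\prod_{i=1}^{m-1}\frac{|t-a_i|}{T}\qquad(0\le t\le T).$$

The second supplies small functions with large terminal derivatives. For $0<\eta\le1/20$ and $n\ge20$, put
$$M=\lceil\eta n\rceil,\qquad N=n-5M,\qquad K=4^{1/\eta}.$$
For a real polynomial $c$, let $\|c\|_1$ be the sum of the moduli of its coefficients, and let
$$Q_c(z)=c(z)(1+z^2)^MB_N(z).$$

**Lemma 3.7.** *There is a linear map $c\mapsto G_c$ from real polynomials of degree at most $3M-2$ to smooth functions on $(-\infty,0]$ that vanish on $(-\infty,-Kn]$, such that*
$$\sum_{j=0}^{n-1}G_c^{(n-1-j)}(0)\,z^j=Q_c(z),$$
*and $|G_c^{(k)}|\le\|c\|_1$ for $k=n$ and for $0\le k\le3M-2-\deg c$.*

We also use Bernstein's classical bound. If a polynomial $p$ of degree at most $k$ satisfies $|p|\le1$ on $[-1,1]$, then
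$$|p(z)|\le\big(|z|+\sqrt{1+|z|^2}\,\big)^k\qquad(z\in\mathbb C).\tag{10}$$

**Proposition 3.8.** *Let $0<\delta<1$.*

*(a) For a suitable $c_n>0$, the bound $\lambda=1+c_n\delta^{1/(n-1)}$ has the doubling property.*

*(b) For every $0<\eta\le1/20$ there are $\gamma_0,C_\eta>0$ such that $\lambda>0$ has the doubling property whenever*
$$\ln\Lambda\le\frac4\pi(1-9\eta)\,n\min(\gamma,\gamma_0)-C_\eta\ln n.\tag{11}$$

*Proof.* Shift and rescale so that $t_*=0$, $r=1$ and $|y(0)|=1$. The constraints become $|u|\le\lambda/\Lambda$ and $|w|\le1/\Lambda$, so $|y^{(n)}|\le1$. Continue the run with $w=0$ and exact readings. We may assume that $|y|<2$ on $[0,J]$, since otherwise we are done.

Suppose that $g$ starts from rest at $0$ and satisfies, on $[0,T]$,
$$|g^{(n)}|\le1/\Lambda,\qquad |g|\le\tfrac\delta2|y|.\tag{12}$$
Then $\tilde y=y+g$ satisfies $|y-\tilde y|\le\delta|\tilde y|$. Thus $\tilde y$ is also a run up to time $T$, with the same readings and the same control, and with $w=g^{(n)}$.

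*(a)* Write $\lambda=1+\mu$ with $0<\mu\le1$, and take $J=1+1/\mu$. On $[0,1]$, $|y'|$ is bounded in terms of $n$. So (12) holds for $g=\pm t^n/(\Lambda\,n!)$ and $T=c'\delta^{1/n}$, where $c'>0$ depends only on $n$.

For one of the two signs, $|\tilde y^{(n-1)}(T)|\ge T/\Lambda$. Continue that run with $w=\pm1/\Lambda$, of the same sign as $\tilde y^{(n-1)}(T)$. Then $|\tilde y^{(n-1)}|$ decreases at rate at most $\mu/\Lambda$, and stays above $T/(2\Lambda)$ for a time $T/(2\mu)$. A finite difference of order $n-1$ on this interval gives
$$\max|\tilde y|\ge\frac{T}{2\Lambda}\Big(\frac{T}{4n\mu}\Big)^{n-1}.$$
This exceeds $2$ when $\mu=c_n\delta^{1/(n-1)}$ and $c_n$ is small.

*(b)* Put
$$\epsilon=e^{-\eta}\min(\gamma,\gamma_0),\qquad T=Kn\epsilon^2,\qquad m=\lceil20T\rceil+20,\qquad J=2Kn.$$
If $C_\eta$ is large, (11) forces $n\epsilon\ge1$ and makes $n$ as large as we wish in terms of $\eta$. If also $\gamma_0$ is small, $m/n$ is as small as we wish. We may therefore assume that
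$$m\le M,\qquad 4m(K/\eta)^m\le e^{\eta n},\qquad N\ge(1-6\eta)n.\tag{13}$$

*Step 1: a hidden perturbation.* Take the points $a_i$ of Lemma 3.6, and let
$$g(t)=\Lambda^{-1}\epsilon^{2n}\,G_c\big((t-T)/\epsilon^2\big),\qquad 0\le t\le T.$$
The span of $z,\dots,z^m$ has dimension $m$. We can therefore choose $c$ in it, with $\|c\|_1=1$, so that $g$ vanishes at the $m-1$ points $a_i$, counted with multiplicity.

The function $g$ starts from rest at $0$, and $|g^{(n)}|\le1/\Lambda$. Since $|G_c^{(m-1)}|\le1$, the interpolation remainder and Lemma 3.6 give
$$|g(t)|\le\epsilon^{2n}\frac{(Kn)^{m-1}}{(m-1)!}\prod_i\frac{|t-a_i|}{T}\le2m\,\epsilon^{2n}(K/\eta)^me^{\eta n}\,|y(t)|.$$
By (13), this is at most $\frac12(e^\eta\epsilon)^{2n}|y(t)|\le\frac\delta2|y(t)|$. So (12) holds.

*Step 2: the controller cannot recover.* Continue $\tilde y$ after $T$ with $w=0$, and suppose that $|\tilde y|<2$ on $[T,T+Kn]$. On that interval, $v=\tilde y-y$ satisfies $|v|\le4$ and $|v^{(n)}|\le2$. Writing $Q_c=\sum q_jz^j$, we have
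$$v^{(n-1-j)}(T)=\Lambda^{-1}\epsilon^{2j+2}q_j\qquad(0\le j<n).$$

Let $c^*(z)=z^{3M-1}c(1/z)$. This polynomial has degree at most $3M-2$, and $\|c^*\|_1=1$. Because $B_N$ is palindromic, $Q_{c^*}(z)=z^{n-1}Q_c(1/z)$. Hence the test function $\varphi(t)=G_{c^*}(T-t)$ satisfies
$$|\varphi|\le1,\qquad|\varphi^{(n)}|\le1,\qquad\varphi^{(j)}(T)=(-1)^jq_j,$$
and it vanishes for $t\ge T+Kn$. Integrating by parts $n$ times,
$$\frac{\epsilon^2}{\Lambda}\sum_jq_j^2\epsilon^{2j}=\Big|\int_T^{T+Kn}\big(v^{(n)}\varphi-(-1)^nv\varphi^{(n)}\big)\,dt\Big|\le6Kn.\tag{14}$$

*Step 3: the size of the sum.* The maximum of $|c|$ on the unit circle is at least $m^{-1/2}$. Applying (10) to the interval $[(1-\eta)\epsilon,\epsilon]$, we find a point $x$ in it with $|c(x)|\ge(\eta\epsilon/18)^m$. By the Cauchy–Schwarz inequality,
$$n\sum_jq_j^2\epsilon^{2j}\ge Q_c(x)^2\ge c(x)^2B_N(x)^2.$$
Together with (6), (14) and $\epsilon\ge1/n$, this gives
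$$\ln\Lambda\ge\frac{4N}{\pi}\,\frac{(1-\eta)\epsilon}{1+\epsilon}-2m\ln\frac{18}{\eta\epsilon}-\ln(6Kn^4).$$
Since $m\le20Kn\epsilon^2+21$,
$$2m\ln\frac{18}{\eta\epsilon}\le40Kn\epsilon^2\ln\frac{18}{\eta\epsilon}+42\ln\frac{18n}{\eta}.$$
For small $\gamma_0$ and large $C_\eta$, we obtain $\ln\Lambda>\frac4\pi(1-8\eta)n\epsilon-C_\eta\ln n$, which contradicts (11). So $|\tilde y|$ reaches $2$ by time $T+Kn\le J$. ∎

### E. Final step

**Proposition 3.9.** *Let $\lambda$ have the doubling property. For every $H>0$, every initial state and every controller with $|u|\le\lambda$, some run satisfies*
$$\max_{[0,H]}|y|>\Lambda\bar r^{\,n},\qquad \bar r=\frac{H}{20n^2J}.$$

*Proof.* Suppose not. We first find a run with $y(\bar t)\ne0$ for some $\bar t\in[H/3,H/2]$. Continue one run from $H/3$ in two ways, with $w=0$ and with $w=1$, using exact readings. If both had $y\equiv0$ on $[H/3,H/2]$, they would have the same readings and hence the same control. This contradicts (5).

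Along the run so found, let $r(t)=(|y(t)|/\Lambda)^{1/n}$, and let $\tau_0$ maximize $r(t)-|t-\bar t|/n^2$ on $[0,H]$. With $r_0=r(\tau_0)$,
$$r_0>0,\qquad|\tau_0-\bar t|\le H/20,\qquad r(t)\le r_0+|t-\tau_0|/n^2.\tag{15}$$

Keep this run up to $\tau_0$, and put $r_j=2^{j/n}r_0$. Suppose that it has been continued up to the first time $\tau_j\ge\tau_0$ at which $|y|=\Lambda r_j^n$. Then (9) holds at $\tau_j$ with $r=r_j$. Indeed, after $\tau_0$ this follows from the choice of $\tau_j$. Before $\tau_0$, (15) gives $r(t)\le r_j(1+1/(3n))$ on the interval concerned.

The doubling property now yields $\tau_{j+1}\le\tau_j+Jr_j$. As long as $r_j\le\bar r$, the total time used is at most $J\sum_{i\le j}r_i\le2nJ\bar r\le H/10$. All the intervals involved therefore lie in $[0,H]$. Since $r_j\to\infty$, the run exceeds $\Lambda\bar r^{\,n}$ before time $H$, a contradiction. ∎

## IV. Stabilization of the original system

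Let a controller hold the chain with bound $\lambda$. We apply it to the vehicle on a shrinking scale. Fix $L'>L$ and put
$$h=h_0e^{-s},\qquad t=\int_0^s\frac{ds}{h},\qquad \bar y(t)=\frac{y}{L'h^n}.\tag{16}$$
Feed the controller, in time $t$, with $\hat y/(L'h^n)$ or with the bit. This is an admissible reading of $\bar y$. If $\bar u$ is its output, saturated at $\lambda$, apply $u=L'\bar u$.

**Lemma 4.1.** *Let the path satisfy $\|\kappa_r^{(n-2)}\|_\infty\le L$, with all lower derivatives of $\kappa_r$ bounded. Let $\alpha_r$ solve (4) for $\sigma\ge\sigma(0)$, with $\sup|\alpha_r|<\pi/2$. Choose $h_0$ small, and then let $|X|$, $|\xi|$ and $|\alpha-\alpha_r(\sigma)|$ be small enough at $s=0$. Then the run exists for all $s$, and*
$$|X|+|\xi|\le Ch,\qquad|\alpha-\alpha_r(\sigma)|\le Ch_0.$$
*The constant $C$ is independent of $h_0$. It and the smallness conditions depend on the path and on $\alpha_r$ only through the stated bounds and the reach.*

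*Proof.* By (2),
$$\omega=y''+\kappa_r+y''\Big(\frac1{\cos\xi}-1\Big)+\kappa_r(\sigma'-1).$$
For small errors, $\cos\xi=\sqrt{1-y'^2}$. The two factors in parentheses are then smooth functions of $(y,y',\kappa_r)$ that vanish when $y=y'=0$. Differentiating $n-2$ times gives $u=(1+O(|X|))y^{(n)}+\kappa_r^{(n-2)}+O(|X|)$. Since $u$ is bounded,
$$y^{(n)}=u-\kappa_r^{(n-2)}+O(|X|).$$

By (16), $y^{(k)}=L'\sum_{i\le k}c_{ki}h^{n-i}D^i\bar y$, with constant coefficients and $c_{kk}=1$. Let $\bar X=(\bar y,\dots,D^{n-1}\bar y)$. Then $|X|=O(h|\bar X|)$ and
$$D^n\bar y=\bar u+w,\qquad|w|\le L/L'+O(h|\bar X|).\tag{17}$$
Let $C_0$ be the bound on the state provided by the holding controller. For small $h_0$, we have $|w|\le1$ as long as $|\bar X|\le C_0+1$. Hence $|\bar X|\le C_0$ throughout, which proves the first estimate.

Next, $e=\alpha-\xi-\alpha_r(\sigma)$ satisfies
$$e'=-\frac{\sin(\alpha_r+e)-\sin\alpha_r}{d}+O(h).$$
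For small $e$, the first term is a uniform linear damping, because $\cos\alpha_r$ is bounded away from zero. Thus $|e|\le|e(0)|+O(h_0)$. This proves the second estimate and excludes blow-up. ∎

**Proof of Theorem 3.1: upper bounds.** In the setting of Definition 2.1, the interval $|\sin\alpha_r|\le1-1/b$ is forward invariant for (4). So Lemma 4.1 applies, with $\alpha_r$ starting from $\alpha(0)$. Letting $L'$ decrease to $L$, we see that $\lambda_n(\delta)$ is at most any bound with which the chain can be held.

(i) Use Proposition 3.4 when $C_n\delta^{1/(n-1)}\le1$. Otherwise use Proposition 3.5 and enlarge $C_n$.

(ii) If $\gamma\le1/5$, use Proposition 3.3 with $\epsilon=5\gamma$. Its hypothesis holds because $\beta\le4^n$ and $16n4^n\le25^n$. Moreover $\beta\le e^{10n\gamma}$. If $\gamma>1/5$, use Proposition 3.5 and $42^n\le e^{19n\gamma}$.

(iii) Use Proposition 3.3 with $\epsilon=e^\eta\gamma$. Its hypothesis follows from $16ne^{2n\epsilon}\le e^{2\eta n}$, which holds for small $\gamma_0$ and large $n$. By (6),
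$$\ln\lambda_n(\delta)\le\Big(\frac4\pi+\epsilon\Big)n\epsilon+2+\ln(20n).$$
The remaining values of $n$ are covered by (ii) after enlarging $C_\eta$. Since $\eta$ is arbitrary, the upper bound in (iii) follows. ∎

**Proof of Theorem 3.1: lower bounds.** Let $\lambda$ have the doubling property for accuracy $\delta/2$. We show that $\lambda_n(\delta)\ge\lambda$. The three lower bounds then follow from Proposition 3.8. Indeed, halving $\delta$ changes $n\gamma$ by less than $1$. Part (a) gives $\lambda_n(\delta)>1$, so $\ln\lambda_n(\delta)\ge\ln(\lambda_n(\delta)+1)-\ln2$. For (ii), fix $\eta=1/20$ and use $\min(\gamma,\gamma_0)\ge\gamma_0\gamma$.

Take $L\le b$ and $dL\le1-1/b$. Suppose that a controller with $|u|\le U<\lambda L$ satisfies Definition 2.1, and choose $L'<L$ with $U<\lambda L'$.

Write $P=(p_1,p_2)$. We use paths that are graphs $p_2=f(p_1)$, with $|f^{(n)}|\le L'$ and $|f^{(k)}|\le\nu$ for $k<n$. For small $\nu$ they belong to $\mathcal P_n(L,b)$. The vertical offset $e=p_2-f(p_1)$ has the sign of $y$, and
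$$|y|\le|e|\le\sqrt{1+\nu^2}\,|y|.$$
For small $\nu$, every reading within relative error $\delta/2$ of $e$ therefore satisfies (3). We use only such readings. If $\delta=1$, the controller receives the corresponding bit.

Start on the line $f=0$, with zero error and $\alpha=0$. Suppose that a compactly supported $f$ and a finite run have been constructed. Continue the run with $\hat y=e$. Since $X\to0$ and $\xi\to0$, we have $p_1\to\infty$, and $\theta,\theta',\dots,\theta^{(n-2)}$ tend to zero. Choose a late instant at which these quantities are at most $H$ and the abscissa $p_*$ of $P$ exceeds all earlier abscissae and the support of $f$. Here $H>0$ is a small number, the same at every stage.

Whatever the control does next, these quantities remain $O(H)$ over a distance $2H$. So $P$ describes a graph $Y$ over $[p_*,p_*+H]$, with
$$|Y^{(n)}|\le U+O(H)\le\lambda L'.$$
For $|w|\le1$, redefine $f$ on this interval by $f^{(n)}=-L'w$, with zero initial data. Bring $f$ back to zero afterwards, over a distance $O(H)$. Its derivatives of order less than $n$ are $O(H)$ there, so the path remains of the allowed type. All earlier readings remain admissible.

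Now $e/L'$ solves (5) in the time $p_1-p_*$, with control bound $\lambda$. The proofs of Propositions 3.8 and 3.9 use only three facts about the closed loop:

- runs can be continued with constant $w$ and exact readings;
- changing $w$ while keeping the readings and the control gives another run, provided that the readings stay admissible;
- identical readings produce identical controls.

All three hold here. We therefore obtain a new $f$ and a longer run in which $|e|$ exceeds $L'\Lambda\bar r^{\,n}$. This number does not depend on the stage.

Repeat the construction, with $p_*\to\infty$. The limit is one path in $\mathcal P_n(L,b)$ and one run along which $y$ does not tend to zero. This contradicts Definition 2.1. ∎

Theorem 3.2 needs one more fact, proved in Section VI.

**Lemma 4.2.** *Any two states $(\mathbf r,\psi,\kappa)$ with $|\kappa|\le\bar\kappa$ can be joined by a forward motion with $|\kappa|\le\bar\kappa$ and $|\rho_0|\le\bar\rho$.*

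**Proof of Theorem 3.2.** Work in the frame of the initial pose, in which the vehicle knows its state by odometry. Enumerate the rational tuples $(\mathbf r,\psi,\kappa,\omega,h_0)$ with $|\kappa|<\bar\kappa$ and $h_0>0$. For each tuple in turn, make the following attempt.

Drive to $(\mathbf r,\psi,\kappa)$ by Lemma 4.2. Restart $s$ at zero, and run the controller of Proposition 3.5 with $n=3$, scaled by (16) with $L'=2L$. Here $\omega$ is a state of the controller, initialized from the tuple, and $\rho_0$ is computed from (1). Abandon the attempt as soon as one of the following occurs:

- $|\kappa|\ge\bar\kappa$, or the computed value of $\rho_0$ satisfies $|\rho_0|\ge\bar\rho$;
- the control $\bar u$ planned for the next unit interval of $t$ exceeds $5\cdot42^3$ in modulus;
- at an integer $t=i\ge3$ the bit is not $(-1)^i$, or the node $t_i$ fails to lie in $(i,i+1)$.

The steering limits then hold at all times.

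*Some attempt is never abandoned.* Take $\alpha_r$ from the definition of a strictly followable path, and a point $\sigma>\sigma_0$. Consider the state with $P=\Gamma(\sigma)$, $\xi=0$, $\omega=\kappa_r(\sigma)$ and $\alpha=\alpha_r(\sigma)$. Choose a small rational $h_0$, and then a tuple close enough to this state. By Lemma 4.1, $(\alpha,\omega)$ remains within $O(h_0)$ of $(\alpha_r,\kappa_r)$, so the first event does not occur. The other two are excluded by (17) and the proof of Proposition 3.5. Hence this attempt, or an earlier one, lasts forever.

*Every attempt that lasts forever converges.* In such an attempt, $y$ vanishes in every interval $(i,i+1)$ with $i\ge3$, and these intervals have arclength $O(h)$. Thus $y\to0$. The steering limits bound $\omega$, and $\omega'$ is bounded by construction, so $y'''$ is eventually bounded by (2). Rolle's theorem gives $y^{(k)}=O(h^{3-k})$ for $k\le2$. In particular, $\xi$ tends to $0$ or to $\pi$, with error $O(h^2)$.

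Suppose that $\xi\to\pi$. Reversing the orientation of $\Gamma$ changes the sign of $y$. So (17) shows that $-\bar y$ solves the chain with control $\bar u$, and with $|w|\le1$ for large $t$. The nodes $t_i$ are zeros of $-\bar y$. Therefore (7) and (8) apply to $-\bar y$ for large $t$, and give $(-1)^i\bar y(i)<0$. The attempt would then have been abandoned. Hence $\xi\to0$, and $|y|+|\xi|=O(e^{-s})$. ∎

**Remark 4.3.** The search in this proof assumes an unobstructed plane, and we give no bound on its length. Exact convergence also uses an unbounded measurement rate, because $h\to0$.

## V. Conclusion

When the path is unknown and the camera has relative error $\delta$, local asymptotic path following of order $n$ requires a control margin of order $\delta^{1/(n-1)}$. As the order grows, the logarithm of the required ratio behaves like $n\delta^{1/(2n)}$, up to $O(\ln n)$. When $\delta^{1/(2n)}\to0$ and $n\delta^{1/(2n)}/\ln n\to\infty$, the leading constant is $4/\pi$. In that range a linear controller with Butterworth poles is optimal to leading order among all causal controllers.

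For paths with Lipschitz curvature, the physical steering limits can be met globally with one bit and any positive reserve. We have not determined the exact values of $\lambda_n(\delta)$, nor the base of the exponential for fixed $\delta$.

## VI. Proof of technical lemmas

### A. Proof of Lemma 3.6

Write $y=p+R$, where $p$ is the Taylor polynomial of degree $n-1$ at $0$. On $[-n/3,n/3]$ we have $|R|\le|t|^n/n!\le1$, so $|p|\le3$ there. By (10), $|p(z)|\le3e^{3|z|}$ on $\mathbb C$.

Cauchy's estimate on circles of radius $2T$ gives, on $[0,T]$,
$$\frac{T^m}{m!}|p^{(m)}|\le3e^{9T}2^{-m}\le\frac14.$$
Since $T\le n/40$,
$$\frac{T^m}{m!}|R^{(m)}|\le\frac{T^n}{m!\,(n-m)!}\le\Big(\frac{2eT}{n}\Big)^n\le\frac14.$$
Evaluate Lagrange's formula for $y$, with its remainder, at $0$. For any distinct $x_1,\dots,x_m\in[0,T]$, we obtain
$$\sum_{i=1}^m\frac{|y(x_i)|\,T^{m-1}}{\prod_{j\ne i}|x_i-x_j|}\ge\frac12.\tag{18}$$

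For $\nu>0$ put $W=|y|+\nu$. Choose $a_1,\dots,a_{m-1}\in[0,T]$ to maximize
$$\Phi(a)=\frac{\prod_{i<j}|a_i-a_j|}{\prod_iW(a_i)}.$$
These are weighted Fekete points, and they are distinct. Let $t$ differ from them, and put $x=(a_1,\dots,a_{m-1},t)$. The quantity $W(x_i)/\prod_{j\ne i}|x_i-x_j|$ equals $\Phi$, evaluated at $x$ with $x_i$ removed, times a factor independent of $i$. It is therefore largest for $x_i=t$. By (18),
$$|y(t)|+\nu\ge\frac1{2m}\prod_i\frac{|t-a_i|}{T}.$$
This also holds trivially at $t=a_i$. Let $\nu\to0$ along a sequence for which the $a_i$ converge. ∎

### B. Proof of Lemma 3.7

The construction is linear in $c$, so we may estimate with $\|c\|_1=1$. Note that $10M\le n$, so $5M\le N$ and $2N\ge n$. Put $F=c(z)(1+z^2)^M$ and
$$\widehat W(z)=\frac{F(z)}{B_N(-z)},\qquad\widehat G(z)=\frac{\widehat W(z)-Q_c(z)}{z^n}=\frac{(-1)^{N+1}z^{2N-n}F(z)}{B_N(-z)}.$$
Both functions are strictly proper, and all their poles lie in the open right half-plane. Their restrictions to the imaginary axis are therefore the Fourier transforms of real functions $W$ and $G$ supported in $(-\infty,0]$, where they are finite sums of exponentials.

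The identity $z^n\widehat G=\widehat W-Q_c$ says that $D^nG=W-Q_c(D)\delta_0$ as distributions, where $\delta_0$ is the Dirac mass at $0$. Hence $G^{(n)}=W$ for $t<0$, and $G^{(n-1-j)}(0^-)$ is the coefficient of $z^j$ in $Q_c$.

On the imaginary axis,
$$|F|\le\max(1,|z|)^{\deg c+2M},\qquad|B_N|\ge\max(1,|z|)^N.$$
So $|\widehat W|$, and $|z^k\widehat G|$ for $k\le3M-2-\deg c$, are at most $\max(1,|z|)^{-2}$. Fourier inversion gives $|G^{(k)}|\le2/\pi$ on $t<0$, for these $k$ and for $k=n$.

It remains to cut off the tail. Each pole $p$ lies on the unit circle, and $|1+p^2|=2\operatorname{Re}p$. The residue of $1/B_N(-z)$ at $p$ has modulus $|B_N(p)|/(2N)\le2^N/(2N)$. Thus, for every $k\ge0$ and $t\le-Kn/2$,
$$|G^{(k)}(t)|\le2^N\max_{x>0}\,(2x)^Me^{-|t|x}\le2^n\Big(\frac M{|t|}\Big)^M\le2^nK^{-M}\le2^{-n}.$$

Choose a smooth function $\vartheta$, equal to $0$ for $t\le-Kn$ and to $1$ for $t\ge-Kn/2$, with $|\vartheta^{(k)}|\le1$ for $k\le n$. One is obtained by convolving a step with $n$ uniform densities of width $2$ and a smooth density of width $1$. Set $G_c=\vartheta G$. By Leibniz' rule, its derivatives of order at most $n$ are bounded by $1$ for $t\le-Kn/2$. Elsewhere it equals $G$. ∎

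### C. Proof of Lemma 4.2

The curvature can be moved between $0$ and any value in $[-\bar\kappa,\bar\kappa]$ within the limits. So it suffices to join two states with $\kappa=0$.

Trapezoidal curvature profiles turn the vehicle through any positive angle, so the final heading can be attained. Three identical turns through $2\pi/3$ restore the pose. Inserting a straight segment before each of them adds an arbitrary nonnegative combination of three unit vectors at mutual angles $2\pi/3$. Every translation has this form. ∎
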